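# The number of knots in Tikhonov regularization for clustered data with random noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f\in W^{m,2}(0,1)$ and its derivatives of order $r<m$ can be reconstructed from $N$ noisy values by Tikhonov regularization among splines of degree $p\ge m$ on $M$ equal cells. The known optimal error bounds require the histogram of the observation points to be bounded above as well as below. We determine what tall bars cost: in the worst case they act as additional noise. Let the noise be Gaussian with variance $\sigma^2$, let $\|f^{(m)}\|_{L^2}\le1$, and let the histogram lie between $1/4$ and $\beta\in[2,M]$. For large $M$ and $N/M$, the worst-case mean squared $L^2$ error under the best choice of the regularization parameter has exact order
$$\big(\sigma^2/N+\beta M^{-2m-1}\big)^{2(m-r)/(2m+1)}.$$
For independent observation points, the optimal rate is attainable for every $f\in W^{m,2}$ and every density bounded below if and only if $M\gtrsim N^{1/(2m)}$. Cubic splines with a second-derivative penalty therefore need $N^{1/4}$ knots instead of the customary $N^{1/5}$.

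## 1. Introduction

Let an unknown function $f$ on $[0,1]$ be observed through
$$y_i=f(x_i)+\eta_i,\qquad 1\le i\le N,$$
where the $\eta_i$ are uncorrelated, with mean zero and variance $\sigma^2$. We want to recover $f$ and its derivatives while storing far fewer than $N$ numbers. Zhang, Cheng and Zhong [22] do this by minimizing a Tikhonov functional, with penalty $\alpha\|g''\|_{L^2}^2$, over cubic splines on $M$ equal cells. With $M\sim N^{1/5}$ and $\alpha=M\sigma^2/N+M^{-4}$, they obtain the optimal [18] rates $N^{-2/5}$ for $f$ and $N^{-1/5}$ for $f'$. They use the histogram of the $x_i$ to indicate where the result can be trusted.

Their constants depend on the lowest bar $\gamma$ in the region of interest, and also on the tallest bar $\beta$. The first dependence is expected. The second suggests that additional observations could make the reconstruction worse. We ask whether this really happens and, if so, how many knots prevent it.

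The estimator is a penalized spline [15, 9]. Its rates are established in [6, 21, 13], and for derivatives in [1]. For a penalty of order $m$ and $f\in W^{m,2}$, this theory says that $M\gtrsim N^{1/(2m+1)}$ suffices. It assumes a design density bounded above and below, or a fixed-design analogue. The deterministic bounds of [12] also involve the largest number of points in a cell. Wand and Ormerod [20] remark, without giving rates, that some designs cause problems for the usual knot placements.

Related questions arise under covariate shift. Kernel ridge regression in the full space needs only a lower bound on the density [14]. Misspecified models may need reweighting [11], and random subspaces are studied in [8]. We know of no sharp result for fixed knots and unbounded densities.

There are two difficulties. First, the usual proofs estimate the residuals at the observation points and then pass to the $L^2$ norm. For cubic splines and arbitrary $\beta$, those residuals have the optimal size only when $M\gtrsim N^{4/15}$ (Section 4), and this turns out not to be the right threshold. Second, a lower bound must apply to every regularization parameter at once, including one chosen from the data.

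We treat all orders $0\le r<m\le p$. Put $d=1/M$ and $h=\alpha^{1/(2m)}$. For histograms between $1/4$ and $\beta\in[2,M]$, we obtain the following.

1. If $d\le h\le c$ and $N\ge4(p+2)M$, the worst squared bias of the $r$th derivative over $\|f^{(m)}\|_{L^2}\le 1$ has exact order $h^{-2r}(h^{2m}+\beta d^{2m+1}/h)$ (Theorem 3.13). The second term is smaller by a factor $d/h$ than what the residuals give. It has the same form as the variance, with $\beta d^{2m+1}$ in place of $\sigma^2/N$.
2. No choice of $\alpha$ removes this term. For Gaussian noise and large $M$, this gives the law stated in the abstract (Theorem 3.14).

The upper bounds are local, as in [22], and rest on a comparison with the smoothing spline that involves no upper bound on the histogram (Theorem 3.7). For random points, we prove that $M\gtrsim N^{1/(2m)}$ is necessary and sufficient. If it fails, a single density and a single function defeat every parameter choice (Theorem 3.15).

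We borrow several tools: the Aubin–Nitsche duality argument [5]; Jacobi's representation of a least squares solution as an average of interpolants [3], which has a counterpart for regularized fits [10]; Shadrin's theorem [17] in the form given in [16]; and the spectral factorization familiar from wavelet theory [7]. The effect itself resembles locking in finite elements [2].

Section 2 formulates the problem and gives a parameter rule. Section 3 contains the upper bounds, the lower bounds and the result for random points. Section 4 specializes to cubic splines, and Section 5 concludes.

## 2. Formulation of the problem

### 2.1. Tikhonov functional and regularized solution

Fix integers $1\le m\le p$. Throughout, $0\le r\le m-1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $m$ and $p$ unless stated otherwise. We write $\Pi_k$ for the polynomials of degree at most $k$.

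Let $V_M$ be the space of $C^{p-1}$ splines of degree $p$ on $[0,1]$ with knots $jd$. Let $\mu=N^{-1}\sum_i\delta_{x_i}$, and assume that at least $m$ of the $x_i$ are distinct. For $\alpha>0$ define
$$J(g)=\frac1N\sum_{i=1}^N(g(x_i)-y_i)^2+\alpha\|g^{(m)}\|_{L^2(0,1)}^2,\qquad a(u,v)=\int uv\,d\mu+\alpha\int_0^1u^{(m)}v^{(m)}.$$
The *regularized solution* $f_N$ minimizes $J$ over $V_M$. The case $m=2$, $p=3$ is that of [22]. The *smoothing spline* $f_N^*$ minimizes $J$ over $W^{m,2}(0,1)$. Both satisfy
$$a(g,v)=\frac1N\sum_iy_iv(x_i)\tag{2.1}$$
for all $v$ in the respective space. In particular,
$$J(v)-J(f_N^*)=a(v-f_N^*,v-f_N^*),\qquad v\in W^{m,2}(0,1).\tag{2.2}$$
We split the error as $e_N=f_N-f=e_{N,1}+f_{N,2}$. Here $e_{N,1}$ is the error for noise-free data, and $f_{N,2}$ is the regularized solution for the data $\eta_i$.

### 2.2. Algorithm

The cells are $I_1=[0,d]$ and $I_j=((j-1)d,jd]$. The *indicator function* of [22] is the histogram $\rho_N=\mu(I_j)/d$ on $I_j$. Note that $\rho_N\le M$ always.

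Our analysis suggests the following parameter rule.

1. Accumulate the banded system (2.1) and the cell counts in one pass, as in [22].
2. Read off $\beta=\max\rho_N$ and a lower bound $\gamma>0$ for $\rho_N$ on the interval of interest $I'$.
3. Solve (2.1) with
$$\alpha=\gamma h^{2m},\qquad h^{2m+1}=\gamma^{-1}\big(\sigma^2/N+\beta d^{2m+1}\big).\tag{2.3}$$

This choice has $h\ge d$. If $|I'|\ge6mh$ and $\|f^{(m)}\|_{L^2}\le1$, Theorem 3.8 gives $\mathbb E\|e_N^{(r)}\|_{L^2(I')}^2\le Ch^{2m-2r}$.

## 3. Theoretical analysis

### 3.1. The indicator function and preliminary lemmas

**Assumption 3.1.** Let $I'\subset[0,1]$ be a closed interval, let $\gamma>0$, and put $h=(\alpha/\gamma)^{1/(2m)}$. We assume that $d\le h$, that $|I'|\ge6mh$, and that every closed subinterval of $I'$ of length $3h$ has $\mu$-mass at least $\gamma h$.

When $d\le h$, the last condition follows from $\rho_N\ge\gamma$ on $I'$.

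Divide $I'$ into consecutive closed intervals $U_k$ with lengths in $[h,2h]$, and put $\|v\|_h^2=h\sum_k\|v\|_{L^\infty(U_k)}^2$. Then
$$\|v\|_{L^2(I')}^2\le2\|v\|_h^2,\qquad h\|v\|_{L^\infty(I')}^2\le\|v\|_h^2.\tag{3.1}$$

Suppose that an interval $E$ of length at most $C\lambda$ contains $m$ points $t_i$ at mutual distances at least $\lambda$. Subtracting the Lagrange interpolant and applying Rolle's theorem gives
$$\|v^{(k)}\|_{L^\infty(E)}\le C\lambda^{-k}\Big(\max_i|v(t_i)|+\lambda^{m-1}\|v^{(m)}\|_{L^1(E)}\Big),\qquad k<m.\tag{3.2}$$

**Lemma 3.2.** *Under Assumption 3.1, $\|v^{(k)}\|_h^2\le C\gamma^{-1}h^{-2k}a(v,v)$ for all $v\in W^{m,2}(0,1)$ and $k<m$.*

*Proof.* Each $U_j$ lies in an interval $E_j\subset I'$ of length $6mh$, and the $E_j$ have bounded overlap. In $E_j$ choose $m$ intervals of length $3h$, separated by gaps of length $3h$. Each contains a point $t_i$ with $v(t_i)^2\le(\gamma h)^{-1}\int_{E_j}v^2d\mu$. Apply (3.2), square, and sum over $j$. ∎

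The next result is a consequence of Shadrin's theorem.

**Lemma 3.3** ([16, Theorem 1.2 and Lemma 4.1]). *Let $(\phi_i)$ be the B-splines of degree $m-1$, normalized to sum to one, for any knot sequence on a bounded interval with $m$-fold end knots. The inverse $(a_{ij})$ of their Gram matrix satisfies $|a_{ij}|\le C\theta^{|i-j|}/|\operatorname{supp}\phi_j|$, where $C$ and $\theta<1$ depend only on $m$.*

We write $\operatorname{TV}$ and $\operatorname{osc}$ for essential total variation and essential oscillation.

**Lemma 3.4.** *Let $\Omega$ be a bounded open interval, $\mu$ a finitely supported positive measure, and $G$ a function of bounded variation. If $u\in W_0^{m,2}(\Omega)$ satisfies*
$$\int uv\,d\mu+\int_\Omega u^{(m)}v^{(m)}=\int_\Omega Gv^{(m)}\qquad\text{for all }v\in W_0^{m,2}(\Omega),$$
*then $\operatorname{TV}_\Omega(u^{(m)})\le C\operatorname{TV}_\Omega(G)$.*

*Proof.* We first remove the atoms one at a time. Let $b$ be a coercive symmetric form on a closed subspace $X$ of $W_0^{m,2}(\Omega)$. Let $u_w\in X$ solve the problem with form $b(u,v)+wu(x)v(x)$ and a fixed right side. Define $k\in X$ by $b(k,v)=v(x)$. If $k=0$, the atom has no effect. Otherwise $k(x)>0$, and
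$$u_w=(1-t)u_0+t\Big(u_0-\frac{u_0(x)}{k(x)}k\Big),\qquad t=\frac{wk(x)}{1+wk(x)}\in[0,1].$$
The function in parentheses is the solution for the form $b$ in $\{v\in X:v(x)=0\}$.

By induction, $u$ is a convex combination of functions $u_Z$, with $Z\subset\Omega\cap\operatorname{supp}\mu$. Here $u_Z$ solves the problem with $\mu=0$ among the functions vanishing on $Z$. The $m$th derivatives of these functions form the orthogonal complement of
$$\Pi_{m-1}+\operatorname{span}\{(x-\cdot)_+^{m-1}:x\in Z\}$$
in $L^2(\Omega)$. Hence $u_Z^{(m)}=G-P_ZG$, where $P_Z$ is the orthogonal projection onto this spline space.

It remains to show that $\operatorname{TV}(P_ZG)\le C\operatorname{TV}(G)$. Since $P_Z$ preserves constants, superposition reduces this to $G=\mathbf 1_{[s,\infty)}$.

The tail sums $\sum_{i\ge k}\phi_i$ are monotone with values in $[0,1]$, so $\operatorname{TV}(\phi_i)\le2$. Let $G_1$ be the tail sum of those $\phi_i$ that are supported in $[s,\infty)$. Then $0\le G-G_1\le1$, and $G-G_1$ is supported in at most $m$ consecutive knot intervals. Thus $\langle G-G_1,\phi_j\rangle$ is nonzero for at most $2m$ indices, and is bounded by $|\operatorname{supp}\phi_j|$.

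By Lemma 3.3, the absolute values of the B-spline coefficients of $P_Z(G-G_1)$ have sum at most $C$. Since $P_ZG_1=G_1$, the claim follows. ∎

For the next two lemmas we rescale. Under Assumption 3.1, divide lengths by $h$ and divide $\mu$ and $a$ by $\gamma h$. Then $h=\gamma=\alpha=1$, the domain is an interval $\Omega_0$, and the mesh size is $\delta=d/h\le1$. We continue the cells to all of $\mathbb R$.

Choose points $s_k\in U_k$ and numbers $b_k$ with $\sum b_k^2=1$. Define the *dual solution* $z\in W^{m,2}(\Omega_0)$ by
$$a(z,v)=\ell(v):=\sum_kb_kv^{(r)}(s_k)\qquad\text{for all }v\in W^{m,2}(\Omega_0).\tag{3.3}$$
Lemma 3.2 gives $a(z,z)\le C$ and $\|z\|_{W^{m,2}(I')}\le C$. Extend $z$ to $\mathbb R$ so that $z^{(m)}=0$ outside $\Omega_0$. Then (3.3) holds with the integral taken over $\mathbb R$.

**Lemma 3.5.** *We have $\|z^{(m)}\|_{L^\infty}\le C$. For every family of intervals $E_i$ with overlap at most $k_0$,*
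$$\sum_i\big(\operatorname{osc}_{E_i}z^{(m)}\big)^2\le Ck_0^2.$$

*Proof.* Take a finite smooth partition of unity $(\chi_l)$ on $\mathbb R$ with the following properties. The derivatives up to order $m+1$ are bounded by $C$. Each point lies in at most three supports. Each $K_l=I'\cap\operatorname{supp}\chi_l$ is an interval of length at most $4$. The first function equals $1$ to the left of $I'$, the last equals $1$ to the right of $I'$, and the others are supported in $I'$.

Put $c_l=\|z\|_{W^{m,2}(K_l)}+\sum_{s_k\in K_l}|b_k|$, so that $\sum c_l^2\le C$. We claim that
$$\operatorname{TV}\big((\chi_lz)^{(m)}\big)\le Cc_l.\tag{3.4}$$

Let $\chi=\chi_l$ be neither first nor last, and put $u=\chi z$. Testing (3.3) with $\chi v$ gives
$$\int uv\,d\mu+\int u^{(m)}v^{(m)}=\ell(\chi v)+\int\big(u^{(m)}v^{(m)}-z^{(m)}(\chi v)^{(m)}\big)=\int G_0v^{(m)}+\sum_{i<m}\int v^{(i)}d\vartheta_i.$$
Here $G_0=(\chi z)^{(m)}-\chi z^{(m)}$ has variation at most $Cc_l$, and the $\vartheta_i$ are signed measures on $K_l$ of total mass at most $Cc_l$.

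Let $\Omega$ be an open interval containing $\operatorname{supp}\chi$, with left endpoint $\min K_l-1$. For $v\in W_0^{m,2}(\Omega)$,
$$v^{(i)}(s)=\int_\Omega\frac{(s-t)_+^{m-1-i}}{(m-1-i)!}\,v^{(m)}(t)\,dt.$$
For $s\in K_l$, this kernel has variation at most $C$ on $\Omega$. The right side above is therefore $\int Gv^{(m)}$ with $\operatorname{TV}_\Omega(G)\le Cc_l$, and Lemma 3.4 gives (3.4).

For the last function, multiply $\chi_l$ by $\chi_*(x/R)$, where $\chi_*$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. For large $R$, the function $z$ is a polynomial of degree less than $m$ on $[R,2R]$. The only change in the argument is thus an additional term in $G_0$, whose variation is $O(1/R)$ for fixed $z$. Let $R\to\infty$. The first function is treated by reflection.

At any two points, at most six of the $\chi_l$ are active. Therefore
$$\sum_i(\operatorname{osc}_{E_i}z^{(m)})^2\le6\sum_l\sum_i\big(\operatorname{osc}_{E_i}(\chi_lz)^{(m)}\big)^2\le Ck_0^2\sum_lc_l^2.$$
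Taking the single interval $\mathbb R$ gives the uniform bound. ∎

The following lemma is the key to the upper bounds. Its constant does not depend on how large $\mu$ is.

**Lemma 3.6.** *There is a spline $s$ of degree $p$ with knots $\delta\mathbb Z$ such that $a(z-s,z-s)\le C\delta$.*

*Proof.* Call a cell *heavy* if its $\mu$-mass exceeds $\delta^{1-2m}$. We replace $z$ by polynomials near the heavy cells and then apply the quasi-interpolant $Q$ of Appendix A. Put $\varrho=(p+1)\delta$, and let $O$ be the union of the open $2\varrho$-neighborhoods of the heavy cells.

*Step 1: $z$ is small at some point near each heavy cell.* For a heavy cell $I$, let $I^*$ be its union with the two adjacent cells. Put
$$\varepsilon_I=\operatorname{osc}_{I^*}z^{(m)}+\sum_{s_k\in I^*}|b_k|.$$
By Lemma 3.5, $\sum\varepsilon_I^2\le C$.

Test (3.3) with a cutoff $\chi\ge0$ that equals $1$ on $I$, is supported in $I^*$, and satisfies $|\chi^{(k)}|\le C\delta^{-k}$. Since $\int\chi^{(m)}=0$ and $r\le m-1$, we get $|\int\chi z\,d\mu|\le C\delta^{1-m}\varepsilon_I$. As $\int\chi\,d\mu>\delta^{1-2m}$, there is a point $t_I\in\overline{I^*}$ with
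$$|z(t_I)|\le C\delta^m\varepsilon_I.\tag{3.5}$$

*Step 2: we show that*
$$\sum_{I\subset O}\|z^{(m)}\|_{L^\infty(I)}^2\le C,\tag{3.6}$$
*where the sum runs over cells.* If there are at most $4m$ heavy cells, this follows from the uniform bound in Lemma 3.5.

Otherwise number the heavy cells from left to right, and write $t_i,\varepsilon_i$ for their data. Let $F_k$ be the $2\varrho$-neighborhood of the convex hull of the heavy cells $k,\dots,k+4m$. These intervals have bounded overlap. Hence
$$\theta_k=\operatorname{osc}_{F_k}z^{(m)}+\max_{k\le i\le k+4m}\varepsilon_i\qquad\text{satisfies}\qquad\sum_k\theta_k^2\le C.$$

The points $t_k,t_{k+4},\dots,t_{k+4m}$ are at mutual distances at least $\delta$. By (3.5), the $m$th divided difference of $z$ at these points is at most $C\theta_k$ in modulus. Multiplied by $m!$, it is an average of $z^{(m)}$ over $F_k$. Consequently
$$\|z^{(m)}\|_{L^\infty(F_k)}\le C\theta_k.\tag{3.7}$$
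Each cell of $O$ is within $2\varrho$ of a heavy cell, so it can be assigned to an $F_k$ containing it, with each $k$ used at most $C$ times. This proves (3.6).

*Step 3: replacement by polynomials.* For each component $E$ of $O$, take a smooth $\chi_E$ with values in $[0,1]$ and compact support in $E$. Require $|\chi_E^{(k)}|\le C\delta^{-k}$, and $\chi_E=1$ at the points of $E$ at distance at least $\varrho$ from $\partial E$.

Suppose that $E$ contains at most $4m$ heavy cells, so that $|E|\le C\delta$. Let $P_E\in\Pi_{m-1}$ minimize $\int\chi_E(z-P)^2d\mu$.

- If $\chi_E\mu$ has at least $m$ atoms, then $P_E$ is a convex combination of interpolants of $z$ at $m$ of them. This is Jacobi's formula [3], which follows from Cramer's rule and the Cauchy–Binet identity.
- If it has fewer, choose for $P_E$ an interpolant at $m$ points of $E$ that include the atoms.

In both cases, Rolle's theorem gives
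$$\|(z-P_E)^{(k)}\|_{L^\infty(E)}\le C\delta^{m-k}\|z^{(m)}\|_{L^\infty(E)},\qquad k\le m.$$

If $E$ contains more than $4m$ heavy cells, put $P_E=0$. Then $E$ is covered by those $F_j$ whose heavy cells all lie in $E$, and these have length at most $C\delta$. By (3.2), (3.5) and (3.7),
$$\|z^{(k)}\|_{L^\infty(F_j)}\le C\delta^{m-k}\theta_j,\qquad k\le m.$$

Set $u=\sum_E\chi_E(z-P_E)$. The last two estimates and (3.6) imply
$$\sum_I\|u^{(k)}\|_{L^\infty(I)}^2\le C\delta^{2(m-k)},\qquad k\le m.\tag{3.8}$$
For both kinds of component, $\int\chi_E(z-P_E)P_E\,d\mu=0$. Using (3.3), (3.6) and (3.8), we obtain
$$\int u^2d\mu\le\sum_E\int\chi_E(z-P_E)^2d\mu=\int zu\,d\mu=\ell(u)-\int z^{(m)}u^{(m)}\le C\delta^{m-r}+C\delta.$$
Since $r<m$, this and (3.8) give $a(u,u)\le C\delta$.

*Step 4: quasi-interpolation.* Put $\tilde z=z-u$ and $s=Q\tilde z$. On the $\varrho$-neighborhood $I^+$ of a heavy cell $I$, the function $\tilde z$ is a polynomial. Hence $s=\tilde z$ on $I$. Every other cell has mass at most $\delta^{1-2m}$. By (A.2), Lemma 3.5 and (3.8),
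$$a(\tilde z-s,\tilde z-s)\le C\delta\sum_I\big(\operatorname{osc}_{I^+}\tilde z^{(m)}\big)^2\le C\delta.$$
Since $z-s=u+(\tilde z-s)$, the proof is complete. ∎

### 3.2. Error bounds in continuous norms

We return to the original scale. By (3.1), bounds in $\|\cdot\|_h$ give both $L^2$ and uniform bounds.

**Theorem 3.7.** *Under Assumption 3.1, for arbitrary data $y_i$,*
$$\|(f_N-f_N^*)^{(r)}\|_h^2\le C\,\frac dh\cdot\frac{J(f_N)-J(f_N^*)}{\gamma h^{2r}}.$$

*Proof.* Rescale as above and put $u=f_N-f_N^*$. Choose $s_k$ and $b_k$ so that $\ell(u)=\|u^{(r)}\|_h$. By (2.1), $u$ is $a$-orthogonal to $V_M$. With $s$ from Lemma 3.6,
$$\ell(u)=a(z-s,u)\le C\delta^{1/2}a(u,u)^{1/2}.$$
Use (2.2) and scale back. ∎

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, that $\rho_N\le\beta$ on $[0,1]$, and that $f\in W^{m,2}(0,1)$. Then*
$$\|e_{N,1}^{(r)}\|_h^2\le Ch^{-2r}\Big(h^{2m}+\frac{\beta d^{2m+1}}{\gamma h}\Big)\|f^{(m)}\|_{L^2(0,1)}^2,$$
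*and*
$$\mathbb E\,|f_{N,2}^{(r)}(x)|^2\le\frac{C\sigma^2}{N\gamma h^{2r+1}},\qquad x\in I'.$$

*Proof.* Take noise-free data, put $L=\|f^{(m)}\|_{L^2(0,1)}$, and extend $f$ with $f^{(m)}=0$ outside $[0,1]$. By (A.3) and $\mu(I_j)\le\beta d$,
$$J(f_N)\le J(Qf)\le C(\beta d^{2m}+\alpha)L^2.$$
By (2.2), $a(f-f_N^*,f-f_N^*)\le J(f)=\alpha L^2$. Apply Theorem 3.7 to $f_N-f_N^*$ and Lemma 3.2 to $f_N^*-f$. Since $d\le h$, the first estimate follows.

For the second, define $k\in V_M$ by $a(k,v)=v^{(r)}(x)$ for $v\in V_M$. Lemma 3.2 gives $a(k,k)\le C\gamma^{-1}h^{-2r-1}$. By (2.1), $f_{N,2}^{(r)}(x)=N^{-1}\sum_i\eta_ik(x_i)$. Its variance is $\sigma^2N^{-1}\int k^2d\mu\le\sigma^2N^{-1}a(k,k)$. ∎

**Remark 3.9.** The proof shows two ways in which the term containing $\beta$ can become harmless.

First, if $f^{(m)}$ is bounded, then $|f-Qf|\le Cd^m\|f^{(m)}\|_{L^\infty}$. Hence $\beta L^2$ may be replaced by $\|f^{(m)}\|_{L^\infty}^2$.

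Second, the lemmas apply to any finitely supported measure. If $\rho_N\ge\gamma$ on $I'$ and the $i$th residual in $J$ is given the weight $\min\{1,\gamma/\rho_N(x_i)\}$, then Theorem 3.8 holds with $\beta=\gamma$. Such reweighting is a familiar remedy [11]. The lower bounds below concern the unweighted functional.

### 3.3. Lower bounds for clustered observation points

We work near a knot $x_0$, in the variable $t=(x-x_0)/d$, with the B-splines $B_j$ of Appendix A. Let $\nu$ be the image of $\mu/d$, so that the $\nu$-mass of a cell is the height of its bar.

For an integer $n\ge1$, the *window* of size $n$ is $\mathcal W=[-Kn,Kn]$, where $K=8(m+1)(p+1)$. We always assume that $x_0+d\mathcal W\subset[0,1]$.

Given an amplitude $A>0$, write $f(x)=AF(t)$ and $f_N(x)=Ag(t)$ on the window, and put $\kappa=\alpha d^{-2m}$. For splines $v$ supported in $\mathcal W$, equation (2.1) becomes
$$\int(g-F)v\,d\nu+\kappa\int g^{(m)}v^{(m)}=Z(v),\qquad\mathbb EZ(v)^2=\frac{\sigma^2}{NdA^2}\int v^2d\nu.\tag{3.9}$$
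Here $Z(v)=(NdA)^{-1}\sum_i\eta_iv(t_i)$ does not depend on $\alpha$. We use only (3.9), so the data outside the window are arbitrary.

Fix $\varphi\in C_c^\infty(-\frac14,\frac12)$ with $\varphi=1$ on $[0,\frac14]$. Fix equally spaced points $-\frac34=\xi_0<\dots<\xi_p=-\frac12$. Let $w>0$ satisfy
$$\tau:=n^m/\sqrt w\le\tau_0,$$
where $\tau_0$ is a small constant chosen in the next proof. Put $\xi_{p+1}=(p!\,\tau)^{1/p}$, so that $B_0(\xi_{p+1})=\tau$, and put $T_i=[\xi_i,\xi_i+1/w]$. For small $\tau_0$ these intervals are disjoint, $T_0,\dots,T_p$ lie in $(-1,-\frac14)$, and $T_{p+1}$ lies in $(0,\frac14)$.

We say that the window contains an *$(n,w)$-cluster* if
$$w/2\le\nu(T_i)\le2w\quad(0\le i\le p+1),\qquad\nu\Big(I\setminus\bigcup_iT_i\Big)\le2\quad\text{for each cell }I\subset\mathcal W.$$

**Lemma 3.10.** *Suppose that the window contains an $(n,w)$-cluster and that $F=\varphi$. Put $\Theta=dA^2w/n$. With probability at least $1-C\sigma^2/(N\Theta)$, the estimate*
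$$\|e_N^{(r)}\|_{L^2(x_0+d\mathcal W)}^2\ge c\,\Theta\,(nd)^{-2r}\tag{3.10}$$
*holds simultaneously for all $\kappa\in[n^{2m},(2n)^{2m}]$. If $n=1$, it holds for all $\kappa\in(0,4^m]$.*

*Proof.* Write $g=\sum\lambda_jB_j$ and set
$$X=\max_{-p-1\le j\le-1}|\lambda_j|,\qquad Y=1+\max_{-2p-2\le j\le p}|\lambda_j|,\qquad\Lambda=n^{-m}\sum_{\operatorname{supp}B_j\subset\mathcal W}|\lambda_j|.$$
Thus $X$ measures $g$ on the cell $[-1,0]$.

We shall use $3p+4$ test functions, none of which depends on $\kappa$. Let $\epsilon>0$ be a small constant. By Chebyshev's inequality, with probability at least $1-C\epsilon^{-2}\sigma^2/(N\Theta)$, all of them satisfy
$$|Z(v)|\le\epsilon\,(w/n)^{1/2}\|v\|_{L^2(\nu)}.\tag{3.11}$$
We work on this event. The constants below do not depend on $\epsilon$ or $\tau_0$, provided that both are small.

*Step 1: we show that*
$$Y\le C(1+X+\Lambda+\epsilon/\tau).\tag{3.12}$$
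For $n=1$ this is trivial, so we may assume $\kappa\ge n^{2m}$. We use the operators $D,D_1$ and the polynomial $q$ from (A.4).

Let $\omega_j^0$ be the Taylor coefficients of $\zeta(1-\zeta)^{-m-1}q(\zeta)^{-1}$, with $\omega_j^0=0$ for $j\le0$. Then $D\omega^0=\mathbf 1_{\{j\ge1\}}$. Since $q$ has no zeros in the closed unit disc, partial fractions give $\omega^0_j=\pi(j)+O(\theta^j)$ for $j\ge1$, where $\pi\in\Pi_m$ and $\theta<1$.

Put $\omega_j=\chi(j/n)\omega_j^0$, where $\chi$ is smooth, equals $1$ on $(-\infty,2p+2]$ and vanishes on $[4p+4,\infty)$. For $j\le(2p+2)n-p$,
$$(D^*D\omega)_j=(D^*\mathbf 1_{\{j\ge1\}})_j=-(D_1^*\mathbf e_0)_j,$$
where $\mathbf e_0$ is the unit sequence at $0$. For larger $j$ we have $(D^*D\omega)_j=O(n^{-m})$, because $D^*D$ contains a difference of order $2m$. These entries vanish for $j>(4p+4)n+p$.

The splines $v_k=\sum_j\omega_{j-k}B_j$, $0\le k\le p$, therefore satisfy
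$$\int g^{(m)}v_k^{(m)}=-(D_1\lambda)_k+O(\Lambda).$$
They are $O(n^m)$ and are supported in $\mathcal W\cap[1,\infty)$, where $F=0$ and each cell has mass at most $2$. Hence
$$\Big|\int(g-F)v_k\,d\nu\Big|\le Cn^{2m}\Lambda,\qquad|Z(v_k)|\le C\epsilon n^{2m}/\tau.$$
Now (3.9) gives $|(D_1\lambda)_k|\le C(\Lambda+\epsilon/\tau)$.

The expression $(D_1\lambda)_k$ involves only $\lambda_{k-p+1},\dots,\lambda_k$, and the coefficient of $\lambda_k$ is $q(0)\ne0$. This bounds $\lambda_0,\dots,\lambda_p$ in turn. The reflection $t\mapsto-1-t$ sends $B_j$ to $B_{-p-2-j}$, and the reflected test functions bound $\lambda_{-p-2},\dots,\lambda_{-2p-2}$. This proves (3.12).

*Step 2: the spline nearly interpolates the cluster.* Put $R_i=\nu(T_i)(g-\varphi)(\xi_i)$, and test (3.9) with $B_j$ for $-p-1\le j\le0$. On $T_i$, the function $(g-\varphi)B_j$ varies by at most $CY/w$. Hence
$$\Big|\sum_{i=0}^{p+1}R_iB_j(\xi_i)\Big|\le Cn^{2m}Y+|Z(B_j)|.$$

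For $j=0$ the sum equals $\tau R_{p+1}$. Moreover $\int B_0^2d\nu\le C(1+w\tau^2)\le Cn^{2m}$, so $|Z(B_0)|\le C\epsilon n^{2m}/\tau$. For $j<0$ we have $|Z(B_j)|\le C\epsilon w=C\epsilon n^{2m}/\tau^2$.

The matrix $(B_j(\xi_i))$, with $-p-1\le j\le-1$ and $0\le i\le p$, is fixed and invertible. Thus $|R_i|\le Cn^{2m}\tau^{-1}(Y+\epsilon/\tau)$ for all $i$. Dividing by $\nu(T_i)\ge n^{2m}/(2\tau^2)$ gives
$$|(g-\varphi)(\xi_i)|\le C(\tau Y+\epsilon),\qquad0\le i\le p+1.$$

*Step 3: conclusion.* Since $\varphi(\xi_i)=0$ for $i\le p$, we get $X\le C(\tau Y+\epsilon)$. Since $\varphi(\xi_{p+1})=1$ and $|g(\xi_{p+1})|\le X+\tau|\lambda_0|$, we also get $1\le C(\tau Y+\epsilon)$.

Insert the bound for $X$ into (3.12) and multiply by $\tau$. For small $\tau_0$,
$$c\le\tau Y+\epsilon\le C(\tau+\epsilon+\tau\Lambda).$$
For small $\epsilon$ and $\tau_0$, it follows that $\tau\Lambda\ge c$ and $X\le C\tau\Lambda$.

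By (A.1) and Taylor's formula at $t=-\frac12$,
$$\Lambda\le Cn^{1/2-m}\|g\|_{L^2(\mathcal W)}\le Cn^{1/2-m+r}\|g^{(r)}\|_{L^2(\mathcal W)}+CX.$$
The last term is absorbed when $\tau_0$ is small. Therefore
$$\|g^{(r)}\|_{L^2(\mathcal W)}\ge c\,n^{m-r-1/2}/\tau=c\,n^{-r}(w/n)^{1/2}.$$
This is at least $c/\tau_0$, which exceeds $2\|\varphi^{(r)}\|_{L^2}$ for small $\tau_0$. So the same bound holds for $(g-\varphi)^{(r)}$, and scaling back gives (3.10). ∎

The next lemma deals with large parameters. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le\psi(0)=1$, and put
$$u_0=\sum_j\psi(j/n)B_j,\qquad u_k=u_0(\cdot-(p+4)kn),\qquad\Psi_n=\sum_{k=0}^m(-1)^ku_k.$$
The $u_k$ are nonnegative and have disjoint supports in $\mathcal W$. Also $\|u_0^{(m)}\|_{L^2}^2\asymp n^{1-2m}$. The upper bound follows from the differences of the coefficients, and the lower bound from $u_0\ge B_0$ and the length of the support.

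**Lemma 3.11.** *Suppose that $\nu(I)\le2$ for each cell $I\subset\mathcal W$ and that $F=\Psi_n$. Put $\Theta=dA^2n$. With probability at least $1-C\sigma^2/(N\Theta)$, estimate (3.10) holds for all $\kappa\ge n^{2m}$.*

*Proof.* We first find $v=\sum_k(-1)^kb_ku_k$, with $b_k\ge0$ and $\sum b_k=1$, that is orthogonal to $\Pi_{m-1}$ in $L^2(\nu)$. If $\int u_k\,d\nu=0$ for some $k$, take $b_k=1$. Otherwise, by counting dimensions, some nontrivial combination of the $u_k$ is orthogonal to $\Pi_{m-1}$. Its coefficients strictly alternate in sign. If they did not, a polynomial in $\Pi_{m-1}$ with zeros between the supports would match their signs, contradicting orthogonality.

With the stated probability, $|Z(v)|\le\epsilon n$ for a small constant $\epsilon$. Let $\tilde e$ be $g-F$ minus its Taylor polynomial of degree $r-1$ at $0$; for $r=0$, subtract nothing. Then $\tilde e$ is a spline, and (3.9) becomes
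$$\kappa\int F^{(m)}v^{(m)}=Z(v)-\int\tilde ev\,d\nu-\kappa\int\tilde e^{(m)}v^{(m)}.$$
The left side is at least $c\kappa n^{1-2m}$. Applying $D^*D$ to the coefficients of $v$ gives $O(n^{-2m})$. By (A.1) and (A.4), the right side is therefore at most
$$\epsilon n+C(1+\kappa n^{-2m})\,n^{1/2}\|\tilde e\|_{L^2(\mathcal W)}.$$
Since $\kappa n^{-2m}\ge1$, we obtain $cn^{1/2}\le\|\tilde e\|_{L^2(\mathcal W)}\le Cn^r\|(g-F)^{(r)}\|_{L^2(\mathcal W)}$. Scale back. ∎

A single cluster spoils only one range of parameters. To cover all of them, we use one cluster for each dyadic range.

Let $L>0$ and $w\ge w_0$, where $w_0$ is a large constant. Let $n_*$ be the largest power of two with $n_*^{2m+1}\le w$, and put $h_*=n_*d$. Then $h_*^{2m+1}\asymp wd^{2m+1}$. The *$(w,L)$-configuration* consists of the following adjacent windows.

- For each $n=1,2,4,\dots,n_*/2$, a window with an $(n,w_n)$-cluster and $F=\varphi$, where
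$$w_n=w\,(n/n_*)^{1/2},\qquad A^2=L^2d^{2m-1}(n/n_*)^{1/2}.$$
- One window of size $n_*$ as in Lemma 3.11, with $A^2=L^2h_*^{2m-1}$.

The clusters are admissible, since $n^{2m}/w_n\le1/n_*\le\tau_0^2$ when $w_0$ is large. The windows have total length at most $4Kh_*$, and $\sum w_n\le3w$. The function they define, extended by zero, satisfies $\|f^{(m)}\|_{L^2}\le CL$.

**Lemma 3.12.** *If the design and $f$ contain a $(w,L)$-configuration, then*
$$\inf_{\alpha>0}\|e_N^{(r)}\|_{L^2(0,1)}^2\ge cL^2h_*^{2m-2r}$$
*with probability at least $1-C\sigma^2\log(2n_*)/(NL^2h_*^{2m})$.*

*Proof.* In each window, $\Theta\ge L^2h_*^{2m}$ and $nd\le h_*$. The ranges of $\kappa$ in Lemmas 3.10 and 3.11 together cover $(0,\infty)$. Take a union bound over the windows. ∎

We still have to produce such designs. Give each interval $x_0+dT_i$ of an $(n,w')$-cluster the mass $w'd$, spread smoothly over that interval. If these masses total at most $\frac12$, adding a constant $\rho_0\in[\frac12,1]$ yields a probability density $\rho$.

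The required conditions on $\nu$ hold as soon as
$$\Big|\mu(G)-\int_G\rho\Big|\le d/4\tag{3.13}$$
for every $G$ that is a cell, a cluster interval, or a cell with its cluster intervals removed. There are two ways to arrange this.

- The quantiles of $\rho$ at levels $(i-\frac12)/N$ satisfy (3.13) when $N\ge4(p+2)M$.
- An independent sample from $\rho$ satisfies (3.13) with probability at least $1-48M^2/N$. This follows from Chebyshev's inequality, since the sets $G$ form three disjoint families.

For $2\le\beta\le M$, let $\mathcal D(\beta)$ be the set of designs of $N$ points with $\frac14\le\rho_N\le\beta$ on $[0,1]$. Take $w=\beta/(6(p+2))$. For a single $(n,w)$-cluster or for a $(w,L)$-configuration, the added mass is at most $\frac12$, and the quantile design belongs to $\mathcal D(\beta)$. So does the equidistant design.

In the next two theorems, suprema are over $\mathcal D(\beta)$ and over $\|f^{(m)}\|_{L^2(0,1)}\le1$.

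**Theorem 3.13.** *Let $2\le\beta\le M$, $N\ge4(p+2)M$, and $d\le h:=\alpha^{1/(2m)}\le c_0$, where $c_0$ is a small constant. Then*
$$\sup\|e_{N,1}^{(r)}\|_{L^2(0,1)}^2\;\asymp\;h\sup\|e_{N,1}^{(r)}\|_{L^\infty(0,1)}^2\;\asymp\;h^{-2r}\Big(h^{2m}+\frac{\beta d^{2m+1}}h\Big).$$

*Proof.* The upper bounds follow from Theorem 3.8 with $\gamma=\frac14$.

For the lower bounds, take $\sigma=0$ and $n=\lfloor h/d\rfloor$. Lemma 3.11, with the equidistant design and $A^2=c(nd)^{2m-1}$, gives the term $h^{2m-2r}$.

Let $w=\beta/(6(p+2))$. If $n^{2m}\le\tau_0^2w$, then Lemma 3.10 with $A^2=cd^{2m-1}$ gives the second term. Otherwise $\beta d^{2m}\le Ch^{2m}$, and the first term dominates.

Both lower bounds hold on a window of length at most $2Kh$, which gives the statement for the uniform norm. ∎

**Theorem 3.14.** *Let the $\eta_i$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Suppose that $M\ge M_0(m,p,\sigma)$, $N\ge4(p+2)M$ and $2\le\beta\le M$. Then*
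$$\inf_{\hat\alpha}\;\sup\;\mathbb E\|e_N^{(r)}\|_{L^2(0,1)}^2\;\asymp\;\Big(\frac{\sigma^2}N+\beta d^{2m+1}\Big)^{\frac{2(m-r)}{2m+1}},$$
*where the infimum is over all parameter choices, including those that depend on the data. The order is attained by (2.3) with $\gamma=\frac14$, and this upper bound needs only uncorrelated noise.*

*Proof.* The upper bound follows from Theorem 3.8. For the lower bound, we distinguish three cases. Put $w=\beta/(6(p+2))$.

Suppose that $\beta d^{2m+1}\le\sigma^2/N$. Then the classical minimax bound suffices. Take the equidistant design and $h^{2m+1}=\sigma^2/N$; for large $M_0$ we have $1/N\le h\le c$. Place $\asymp1/h$ disjoint bumps of width $h$ and height $\pm ch^m$. Changing one sign gives a Kullback–Leibler divergence at most $CNh^{2m+1}/\sigma^2=C$. Assouad's lemma [19, Chapter 2] gives the lower bound $ch^{2m-2r}$ for every estimator.

Suppose next that $\beta d^{2m+1}>\sigma^2/N$ and $w<w_0$. Let $f$ be a bump of height $cd^{m-1/2}$ inside one cell. Since $f_N$ is a polynomial on that cell, the squared error is at least $cd^{2m-2r}$. As $\beta\le C$, this is enough.

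In the remaining case, use a $(w,c)$-configuration. Then $c\sigma^2/N\le h_*^{2m+1}\asymp\beta d^{2m+1}\le d^{2m}$. For large $M_0$ the configuration fits in $[0,1]$, and the exceptional probability in Lemma 3.12 is at most $Ch_*\log M\le\frac12$. That lemma gives the result. ∎

### 3.4. Convergence rates with randomly distributed observation points

Now let the $x_i$ be independent with density $\rho$, and independent of the uncorrelated noise. Fix $\sigma$, and let $M=M_N$ be any deterministic sequence.

**Theorem 3.15.**

*(i) Suppose that $\liminf M_NN^{-1/(2m)}>0$, and take $\alpha=N^{-2m/(2m+1)}$. For every density with $\inf\rho>0$ and every $f\in W^{m,2}(0,1)$,*
$$\|e_N^{(r)}\|_{L^2(0,1)}=O_p\big(N^{-(m-r)/(2m+1)}\big).$$

*(ii) Suppose that $\liminf M_NN^{-1/(2m)}=0$. There are a density $\rho\ge\frac12$, a function $f\in W^{m,2}(0,1)$ and a subsequence along which*
$$N^{(m-r)/(2m+1)}\inf_{\alpha>0}\|e_N^{(r)}\|_{L^2(0,1)}\to\infty\qquad\text{in probability}.$$

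*Proof.* (i) Put $\gamma=\frac12\inf\rho$. Then $h=(\alpha/\gamma)^{1/(2m)}$ has order $N^{-1/(2m+1)}$, so $d\le h$ for large $N$.

By Chebyshev's inequality, all intervals $[kh,(k+1)h]\subset[0,1]$ have $\mu$-mass at least $\gamma h$, except with probability at most $2/(N\gamma h^2)\to0$. On this event, Assumption 3.1 holds with $I'=[0,1]$.

Apply Theorem 3.8 conditionally on the design, with $\beta=M$. Then $\beta d^{2m+1}=d^{2m}=O(1/N)$, and Markov's inequality finishes the proof.

(ii) Pass to a subsequence along which $M^{2m}/N\to0$. If $M$ is constant along a further subsequence, take $\rho=1$ and $f(x)=e^x$. The error then does not tend to zero. So assume that $M\to\infty$.

For $k\ge1$, put $L=2^{-k}$ and $w=2^{-k}M/(6(p+2))$. Then $h_*^{2m+1}\asymp2^{-k}M^{-2m}$. For fixed $k$, along the subsequence,
$$w\to\infty,\qquad h_*\log M\to0,\qquad Nh_*^{2m+1}\to\infty,\qquad M^2/N\to0.$$
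We can therefore choose increasing $N_k$ in the subsequence such that:

- the $(w,L)$-configuration for $N_k$ is defined and fits inside $(2^{-k},2^{1-k})$;
- $L^2(N_kh_*^{2m+1})^{2(m-r)/(2m+1)}\ge k$;
- the exceptional probabilities in (3.13) and in Lemma 3.12 are at most $1/k$.

Let $f$ be the sum of the functions of all these configurations. It belongs to $W^{m,2}(0,1)$ because $\sum2^{-k}<\infty$. The $k$th configuration adds mass at most $2^{-k-1}$. All the added masses, together with a constant $\rho_0\in[\frac12,1]$, thus form a single density $\rho$.

On the windows of the $k$th configuration, the other configurations contribute nothing to $f$ or to $\rho$. Lemma 3.12, applied conditionally on the design, gives
$$N_k^{2(m-r)/(2m+1)}\inf_{\alpha>0}\|e_{N_k}^{(r)}\|_{L^2(0,1)}^2\ge ck$$
with probability at least $1-2/k$. ∎

## 4. Examples

We specialize to $m=2$ and $p=3$, with fixed $\sigma>0$ and Gaussian noise. The examples are consequences of the theorems, and no computations are reported.

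### 4.1. Convergence rates for cubic splines

The table gives the exact order of the worst root mean squared $L^2$ error, over $\|f''\|_{L^2}\le1$ and over designs with $\rho_N\ge\frac14$. It follows from Theorems 3.8, 3.13 and 3.14.

| Tallest bar | $M$ | $\alpha$ | Error in $f$ | Error in $f'$ |
|---|---|---|---|---|
| bounded | $N^{1/5}$ | $M\sigma^2/N+d^4$ | $N^{-2/5}$ | $N^{-1/5}$ |
| unrestricted | $N^{1/5}$ | $M\sigma^2/N+d^4$ | $N^{-3/10}$ | $N^{-1/10}$ |
| unrestricted | $N^{1/5}$ | best, $\asymp N^{-16/25}$ | $N^{-8/25}$ | $N^{-4/25}$ |
| unrestricted | $N^{1/4}$ | best, $\asymp N^{-4/5}$ | $N^{-2/5}$ | $N^{-1/5}$ |

The first row is the rate of [22]. Theorem 3.13 shows that the factor $\sqrt\beta$ in the bounds of [22] is sharp for the parameters used there.

In the second row, the worst value of $\|e_{N,1}'\|_{L^\infty}$ has order $1$. The design responsible has four groups of observations in one cell and a fifth just beyond the next knot. To fit all five, the spline needs a large multiple of $(x-x_0)_+^3$. The error occurs within a bounded number of cells of the tallest bar, where the indicator function suggests the best accuracy.

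### 4.2. Errors at the observation points

Put a fixed positive fraction of the observations at each of five equally spaced points inside one cell, and spread the rest uniformly. Let $f$ be a bump of height $cd^{3/2}$ that vanishes at four of the five points and peaks at the remaining one. No cubic polynomial fits these five values, so
$$\int(f-s)^2d\mu\ge cd^3\qquad\text{for every }s\in V_M.$$
A mean squared error of order $N^{-4/5}$ at the observation points thus requires $M\gtrsim N^{4/15}$. For $N^{1/4}\lesssim M\ll N^{4/15}$, the reconstruction is optimal in $L^2(0,1)$, although no spline in $V_M$ has the optimal accuracy on this design. This is why the proof of Theorem 3.8 goes through the dual problem.

## 5. Conclusion

For the unweighted functional with equidistant knots, the tallest bar of the histogram has a real cost. In the worst case over a Sobolev ball, it raises the noise level from $\sigma^2/N$ to $\sigma^2/N+\beta M^{-2m-1}$. For fixed $\sigma$, the optimal rate therefore needs $M\gtrsim(\beta N)^{1/(2m+1)}$, which becomes $M\gtrsim N^{1/(2m)}$ when nothing is known about clustering. The unfavorable designs are adapted to the knots, and our results do not say how often they occur in practice. Other knot sequences and higher dimensions are not treated here.

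## Appendix A. Cardinal B-splines

The basic facts used here can be found in [4]. Let $B$ be the cardinal B-spline of degree $p$, supported on $[0,p+1]$, and put $B_j=B(\cdot-j)$. The $B_j$ are nonnegative and sum to one, and $B_0(t)=t^p/p!$ on $[0,1]$.

On each cell, the $p+1$ nonzero B-splines form a basis of $\Pi_p$. Hence, for a window $\mathcal W$ and $g=\sum\lambda_jB_j$,
$$\sum_{\operatorname{supp}B_j\subset\mathcal W}|\lambda_j|\le C|\mathcal W|^{1/2}\|g\|_{L^2(\mathcal W)}.\tag{A.1}$$

For mesh size $\delta$, let $I^+$ be the closed $(p+1)\delta$-neighborhood of a cell $I$. There is a linear quasi-interpolant $Q$, with values in the splines with knots $\delta\mathbb Z$, that reproduces $\Pi_p$ and satisfies $\|Qv\|_{L^\infty(I)}\le C\|v\|_{L^\infty(I^+)}$. Taylor's formula and the inverse inequality for polynomials give
$$\|(v-Qv)^{(k)}\|_{L^\infty(I)}\le C\delta^{m-k}\operatorname{osc}_{I^+}v^{(m)},\qquad0\le k\le m,\tag{A.2}$$
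$$\delta^{1-2m}\|v-Qv\|_{L^\infty(I)}^2+\|(Qv)^{(m)}\|_{L^2(I)}^2\le C\|v^{(m)}\|_{L^2(I^+)}^2.\tag{A.3}$$

Finally, let $(S\lambda)_j=\lambda_{j-1}$, and let $\tilde B_j$ be the cardinal B-splines of degree $p-m$. Then
$$\Big(\sum_j\lambda_jB_j\Big)^{(m)}=\sum_j\big((1-S)^m\lambda\big)_j\tilde B_j.$$
The symbol $\sum_k\langle\tilde B_0,\tilde B_k\rangle\zeta^k$ is strictly positive on the unit circle. By the Fejér–Riesz theorem [7, Section 6.1], it equals $q(\zeta)q(1/\zeta)$ for a real polynomial $q$ of degree at most $p-m$ with no zeros in the closed unit disc.

Put $D_1=(1-S)^{m-1}q(S)$ and $D=(1-S)D_1$. For $g=\sum\lambda_jB_j$ and compactly supported $v=\sum\omega_jB_j$,
$$\int g^{(m)}v^{(m)}=\sum_j\lambda_j(D^*D\omega)_j.\tag{A.4}$$
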